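# The median of a sum of independent log-concave random variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S$ be the sum of $n$ independent, not necessarily identically distributed, random variables with log-concave densities, and let $\sigma$ be the largest of their standard deviations. Then the median of $S$ differs from $\mathsf ES$ by less than $\sigma/3$. The constant $1/3$, known from the gamma family, is the best one valid for all $n$, and the best constant for $n$ summands falls short of it by an amount of exact order $1/n$. The monotonicity property behind the bound for the gamma family does not extend to log-concave summands.

## 1. Summary and discussion

For real $a>0$, write $X_a$ for a gamma random variable with shape $a$ and scale $1$, and $m(a)$ for its median. Pinelis [12] showed that, for each $c\le-1/3$, the probability $\mathsf P(X_a-a>c)$ decreases in $a>-c$. Letting $a\to\infty$, he recovered the bound of Chen and Rubin [3]:
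$$\mathsf P(X_a-a>-1/3)>1/2. \tag{1}$$

For natural $n$, the variable $X_n$ is a sum of $n$ independent exponential variables of unit variance. We ask how far these statements extend to other summands. The lower bound (1) turns out to hold for arbitrary log-concave summands of variance at most $1$, with no loss in the constant, whereas the monotonicity is lost.

Call a random variable *log-concave* if it has a log-concave density. A sum $S$ of independent log-concave variables is log-concave, and so it has a unique median, $\operatorname{med}S$.

**Theorem 1.** *Let $Y_1,\dots,Y_n$ be independent log-concave random variables, and put $S=S_n:=Y_1+\dots+Y_n$ and $\sigma:=\max_i\sqrt{\operatorname{Var}Y_i}$.*

(I) *One always has*
$$|\operatorname{med}S-\mathsf ES|\le\Big(\frac13-\frac{10^{-4}}{n}\Big)\sigma .$$

(II) *If the $Y_i$ are standard exponential, then*
$$|\operatorname{med}S-\mathsf ES|=\Big(\frac13-\frac{8}{405n}+O(n^{-2})\Big)\sigma .$$
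*So neither the constant $1/3$ nor the order $1/n$ in part* (I) *can be improved.*

(III) *There are i.i.d. log-concave $Y_1,Y_2,\dots$ and a real $c<-\sigma/3$ for which $\mathsf P(S_n-\mathsf ES_n>c)$ is non-monotonic in $n$.*

Part (I) is the main result, and part (II) restates a known expansion. The factor $10^{-4}$ is not optimized, and the best constant for a fixed $n$ is not determined here.

**Corollary 2.** *Under the conditions of Theorem 1,*
$$\mathsf P(S-\mathsf ES>\sigma/3)<1/2<\mathsf P(S-\mathsf ES>-\sigma/3).$$

This follows from part (I), because the density of $S$ is positive near the median. For standard exponential summands, the second inequality is (1) with $a=n$.

**Remark 3.** If log-concavity is weakened to unimodality, no constant can replace $1/3$. Indeed, $X_1$ is the sum of $n$ independent copies of $X_{1/n}$. These have decreasing densities and $\sigma=n^{-1/2}$, while $\mathsf EX_1-\operatorname{med}X_1=1-\ln2$.

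Within the gamma family, (1) has been refined many times; see e.g. [1, 4]. Exact tail bounds for one log-concave variable with given mean and variance were obtained recently by Pinelis [13]; see also [8]. Applied to $S$, such bounds locate the median only within a multiple of $\sqrt{\operatorname{Var}S}$, which can be as large as $\sigma\sqrt n$. The Berry–Esseen inequality gives a bound $C\sigma$ with a non-sharp constant $C$.

The closest earlier result on general sums seems to be that of Hall [9]. For i.i.d. summands with a fixed, sufficiently regular law, he showed that $\operatorname{med}S_n-\mathsf ES_n\to-\mathsf E(Y_1-\mathsf EY_1)^3/(6\sigma^2)$. The skewness of a log-concave law is at most $2$ in absolute value [15], so this limit lies in $[-\sigma/3,\sigma/3]$. Part (I) gives the same bound for every $n$ and for summands with different laws and scales.

Theorem 1 has a direct statistical reading. Suppose that the error of a linear estimator of $\theta$ is $\sum_iw_i\varepsilon_i$, where the $\varepsilon_i$ are independent, zero-mean and log-concave, with standard deviations at most $\sigma$. Then the median of the estimator is within $\frac\sigma3\max_i|w_i|$ of $\theta$. For the sample mean this distance is $\sigma/(3n)$.

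The proof of part (I) studies an extremal sum with piecewise log-affine summands. First-order conditions, similar to those for log-concave maximum likelihood [6], show that the Stein kernel [14] of this sum crosses a certain line only once. The Stein equation for the gamma law [11] then reduces the problem to an estimate of $m(a)$. We also use the comparison of moments by counting sign changes [7, 10] and the cube-root substitution of [16].

## 2. Proof of Theorem 1

### 2.1. Proof of part (I): an extremal sum

Let $Y$ have mean $0$ and density $f=e^{-V}$ on an interval $(p,q)$, where $V$ is convex. Put
$$h(u):=\mathsf EY\,\mathrm I\{Y>u\},\qquad \tau:=h/f .$$
The function $\tau$, which is positive on $(p,q)$, is the Stein kernel of $Y$. Since $h'(u)=-uf(u)$,
$$\mathsf E\tau(Y)=\mathsf EY^2,\qquad \mathsf EY\tau(Y)=\tfrac12\mathsf EY^3. \tag{2}$$

We shall use the skewness bound mentioned above:
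$$|\mathsf EY^3|\le2(\mathsf EY^2)^{3/2}. \tag{3}$$
To verify it, let $\mathsf EY^2=1$ and $t(u):=h(u)-(u+1)f(u)$. Then $t\ge0$ for $u\le-1$, $t'=(u+1)(V'-1)f$, and $t(q-)\le0$. So $t$ can change sign only once, from $+$ to $-$. As $\int t=0$, we get $\frac12\mathsf EY^3-1=\int ut(u)\,du\le0$. The same applies to $-Y$.

Put
$$\gamma:=\frac13-\frac{10^{-4}}n,\qquad c:=-\gamma .$$
By centering, scaling and reflection, it suffices to show that $\mathsf P(S<c)\le1/2$ when $\mathsf EY_i=0$ and $\mathsf EY_i^2\le1$ for all $i$.

Let $\mathcal P_N$ consist of the point mass at $0$ and of the laws with mean $0$, variance at most $1$, and density $e^{-V}$ on an interval, where $V$ is a maximum of at most $N$ affine functions. The maximal open intervals on which $V$ is affine will be called *pieces*.

The law of each $Y_i$ is a weak limit of laws in $\bigcup_N\mathcal P_N$: restrict to a compact interval, interpolate $V$ linearly, normalize, and restore the mean and variance by an affine map. So it is enough to prove, for each $N$, that $\mathsf P(S\le c)<1/2$ when all the summands have laws in $\mathcal P_N$.

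The set $\mathcal P_N$ is weakly compact. Indeed, it is tight, and any limit law has mean $0$ and variance at most $1$. Such a limit is either degenerate or log-concave. In the latter case the densities converge almost everywhere [5, Proposition 2], and so the limit has at most $N$ pieces. Being upper semicontinuous, $\mathsf P(S\le c)$ attains its maximum over $\mathcal P_N^n$. Take a maximizer and suppose, to obtain a contradiction, that
$$\mathsf P(S\le c)\ge1/2. \tag{4}$$

Discard the summands equal to $0$, keeping $\gamma$ unchanged. By (4), at least one summand remains. Suppose that exactly one does. Since $-\ln\mathsf P(S>\cdot)$ is convex, $S$ is distributed as $\psi(X_1)$ for a concave increasing $\psi$. Let $\theta:=\ln2$ and $r(x):=\theta^{-1}e^{x-x/\theta}$. The Jensen and Cauchy–Schwarz inequalities give
$$\operatorname{med}S=\psi(\theta)\ge\mathsf E\psi(\theta X_1)=\mathsf E\psi(X_1)\big(r(X_1)-1\big)\ge-\Big(\frac1{\theta(2-\theta)}-1\Big)^{1/2}>-0.33>c,$$
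contrary to (4).

Thus at least two summands remain, and the density $f_S$ of $S$ is continuous. Also $f_S(c)>0$, because $\operatorname{med}S\le c<\mathsf ES$.

Fix $i$, and write $Y,f,\tau,p,q$ for the $i$th summand and the associated objects. Let $f_R$ be the log-concave density of $R:=S-Y$. Put
$$G(u):=\frac{f_R(c-u)}{f_S(c)},\qquad \pi(du):=f(u)G(u)\,du,\qquad \beta=\beta_i:=-\int u\,\pi(du).$$
Then $\pi$ is the conditional law of $Y$ given $S=c$, whence $\sum_i\beta_i=\gamma$.

With the other summands held fixed, the law of $Y$ maximizes $\mathsf EF(Y)$ over $\mathcal P_N$, where $F(u):=\mathsf P(R\le c-u)/f_S(c)$. The function $F$ is Lipschitz, with $F'=-G$. So the derivative of $\mathsf EF((1+\varepsilon)Y)$ at $\varepsilon=0$ is $\beta$. It follows that $\beta\ge0$, and that $\beta=0$ if $\mathsf EY^2<1$. In particular,
$$0\le\beta_i\le\gamma<1/3\quad\text{for all }i.$$

Let
$$\omega(u):=1-\beta u,\qquad \Lambda(u):=F(u)+u-\beta u^2/2-\text{const},$$
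with the constant chosen so that $\mathsf E\Lambda(Y)=0$. Then $\Lambda'=\omega-G$, and
$$\mathsf E\Lambda(Y)=\mathsf E\Lambda'(Y)=\mathsf EY\Lambda'(Y)=0. \tag{5}$$

Perturb $f$ into $f_\varepsilon$ in either of two ways: add $\varepsilon$ times an affine function to one of the affine functions defining $V$, or move a finite endpoint of $(p,q)$ by $\varepsilon$. Then normalize, and restore the mean and variance by an affine map. For small $\varepsilon$ of either sign, the resulting law is in $\mathcal P_N$. Hence the mean of $\Lambda$ under this law is maximal at $\varepsilon=0$.

By (5), the normalization and the affine map contribute nothing to the first derivative. Therefore $\frac d{d\varepsilon}\int\Lambda f_\varepsilon=0$ at $\varepsilon=0$; differentiation under the integral is justified by the exponential decay of $f$. This means that
$$\int_I\Lambda f\,du=\int_Iu\Lambda f\,du=0\quad\text{for each piece }I,$$
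and that $\Lambda$ vanishes at the finite endpoints of $(p,q)$.

Let $g$ be a continuous function on $(p,q)$ of at most linear growth, such that $(gf)'/f$ is affine on each piece. Integration by parts now gives $\int\Lambda'gf=0$, that is,
$$\int g\,d\pi=\int g\,\omega f\,du. \tag{6}$$

On a piece where $V'=k$, we have $\tau'(u)=k\tau(u)-u$. If the piece is unbounded, then $\tau(u)=u/k+1/k^2$ there. So (6) applies to $g=\tau$, and (2) and (3) yield
$$0<t_i:=\int\tau\,d\pi=\mathsf EY^2-\tfrac\beta2\,\mathsf EY^3\le1+\beta_i. \tag{7}$$

### 2.2. Proof of part (I): a single change of sign

Put
$$\beta_*:=\max_i\beta_i,\qquad L:=1+0.12\,\beta_*,\qquad b_i:=t_i+L\beta_i,$$
and define
$$H_i(x):=\mathsf EY_i\,\mathrm I\{S>x\},\qquad U_i:=H_i+LH_i'-b_if_S .$$
In this subsection we show that
$$U_i\ge0\ \text{ on }(-\infty,c],\qquad U_i\le0\ \text{ on }[c,\infty). \tag{8}$$
This will require the following lemma, proved in Subsection 2.4.

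**Lemma 1.** *If $Z$ is log-concave, $\mathsf EZ=0$, $\mathsf EZ^2=1$, and $Z\ge-\mu$ for some real $\mu>1$, then*
$$1-\tfrac12\mathsf EZ^3\le3.12(\mu-1)+0.08 .$$

Fix $i$ again and let $\rho(u):=\tau(u)-Lu$. Since $H_i=h*f_R$, we have $H_i(c)=t_if_S(c)$ and
$$U_i(x)=\int_p^q(\rho(u)-b_i)f(u)f_R(x-u)\,du,\qquad b_i=\int\rho\,d\pi. \tag{9}$$
Let
$$J(z):=\int_z^q(\rho(u)-\rho(z))\,\pi(du).$$
The main step is the implication
$$z\text{ lies in a piece and }\rho'(z)>0\quad\Longrightarrow\quad J(z)<0. \tag{10}$$

First, $\tau$ is concave on each piece. Indeed, if $V'=k$ on the piece, then $\tau''=k^2\tau-ku-1$ there. For $k>0$, log-concavity gives $\mathsf P(Y>u)\le f(u)/k$ and $0\le\mathsf E(Y\mid Y>u)\le u+1/k$. Hence $\tau\le u/k+1/k^2$ and $\tau''\le0$. The case $k<0$ follows by reflection, and the case $k=0$ is clear.

Now take $z$ as in (10). Let $v$ be the left endpoint of its piece, and let $k$ be the slope of $V$ there. Then $v$ is finite, since $\tau$ decreases on a piece unbounded to the left. By concavity, $\rho'>0$ on $(v,z]$, and so $J(z)\le J(v)$.

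Let $\tilde f$ and $\tilde\tau$ agree with $f$ and $\tau$ on $(v,q)$, and continue them to $(-\infty,v]$ by the formulas valid on the piece. On $(-\infty,z]$ we have $\tilde\tau'=k\tilde\tau-u$, and $\tilde\tau''$ is a nonpositive multiple of $e^{ku}$. Thus $\tilde\tau'>L$ there. So $\tilde\tau$ vanishes at a point $-\lambda\le v$, and
$$\lambda=\tilde\tau'(-\lambda)>L\ge1 .$$

Let $Z$ have density $\tilde f/K$ on $(-\lambda,q)$, where $K$ is the normalizing constant. Then $Z$ is log-concave. The product $\tilde\tau\tilde f$ vanishes at both ends of this interval and has derivative $-u\tilde f$. Hence $Z$ has mean $0$ and Stein kernel $\tilde\tau$.

We claim that $s^2:=\mathsf EZ^2\le1$. The ratio $f/\tilde f$ is nondecreasing on $(-\lambda,q)$. So the density of $Y$ minus that of $Z$ is nonpositive on some interval $(-\lambda,u_1)$ and nonnegative outside it. If $u_1=\infty$, equality of the means forces equality of the densities. Otherwise, integrating the difference against $(u+\lambda)(u-u_1)$ gives $\mathsf EZ^2\le\mathsf EY^2\le1$.

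Next, put $\Omega(u):=\int_u^q\omega\tilde f$. By (6) with $g(u)=(u-v)_+$,
$$\int_v^q\Omega\,du=\int(u-v)_+\,\pi(du)\ge0 .$$
Moreover, $\Omega(u)$ has the sign of the nonincreasing function $1-\beta\,\mathsf E(Z\mid Z>u)$. Hence $\Omega\ge0$ on $[-\lambda,v]$. Using (6) with $g(u)=(\rho(u)-\rho(v))\,\mathrm I\{u>v\}$, and then (2), we obtain
$$\begin{aligned}
J(v)&=\int_v^q(\tilde\tau'-L)\,\Omega\,du\le\int_{-\lambda}^q(\tilde\tau'-L)\,\Omega\,du\\
&=K\,\mathsf E\big(\tilde\tau(Z)-L(Z+\lambda)\big)(1-\beta Z)\\
&=Ks\,\big[s-\beta s^2(1-D)+L\beta s-L\mu\big],
\end{aligned}$$
where $\mu:=\lambda/s>1$ and $D:=1-\frac12\mathsf E(Z/s)^3\ge0$.

For fixed $\mu$ and $D$, the last bracket increases in $s\in(0,1]$, because $\beta<1/3$. So it is at most $1-\beta+\beta D-L(\mu-\beta)$. On the other hand, by $\beta<1/3$ and Lemma 1 applied to $Z/s$,
$$\begin{aligned}
L(\mu-\beta)&\ge1-\beta+(1+0.12\beta)(\mu-1)+0.12\beta(1-\beta)\\
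&>1-\beta+\beta\,[3.12(\mu-1)+0.08]\ \ge\ 1-\beta+\beta D .
\end{aligned}$$
Thus $J(v)<0$, which proves (10).

We now deduce (8). Outside the endpoints of the pieces, $J'(z)=-\rho'(z)\,\pi((z,q))$. By (10), $J$ is nondecreasing on any interval where it is positive. Since $J$ is continuous and $J(q-)=0$, it follows that $J\le0$ on $(p,q)$.

Let $(u_-,u_+)$ be the interior of the support of $\pi$. For $z\in(p,u_+)$, let $M(z)$ be the $\pi$-average of $\rho$ over $(z,q)$. The inequality $J\le0$ says that $M\le\rho$. Hence $M'=(M-\rho)fG/\pi((z,q))\le0$. As $M(p+)=b_i$, we have
$$\int_z^q(\rho-b_i)\,d\pi\le0\le\int_p^z(\rho-b_i)\,d\pi\quad\text{for all }z\in[p,q]. \tag{11}$$
Moreover,
$$\rho\ge b_i\ \text{ on }(p,u_-),\qquad \rho\le b_i\ \text{ on }(u_+,q). \tag{12}$$
The first inequality holds because $M=b_i$ on $(p,u_-)$. For the second, suppose that $u_+<q$. Then $\rho(u_+)=M(u_+-)\le b_i$. Also $J=0$ on $(u_+,q)$, so $\rho$ is nonincreasing there by (10).

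Take $x>c$ and split the integral in (9) at $u_-$ and $u_+$. On $(p,u_-)$ we have $f_R(x-u)=0$. The integral over $(u_+,q)$ is nonpositive by (12). On $(u_-,u_+)$, the ratio $r(u):=f_R(x-u)/G(u)$ is nondecreasing, by the log-concavity of $f_R$. So, by (11), the remaining part is
$$\int(\rho-b_i)\,r\,d\pi=\int_0^\infty dt\int_{\{r>t\}}(\rho-b_i)\,d\pi\le0 .$$
For $x<c$ the ratio is nonincreasing, and the other halves of (11) and (12) apply in the same way. Finally, $U_i(c)=0$ by (9). This proves (8).

### 2.3. Proof of part (I): comparison with a gamma distribution

Since $L>1$, the bound (1) alone will not contradict (4). We need the following quantitative form of it, also proved in Subsection 2.4.

**Lemma 2.** *For all real $a>0$,*
$$m(a)\ge a-\frac13+\frac1{58\max(a-1/3,\,4/3)} .$$

Put
$$a:=\frac1{L^2}\sum_ib_i,\qquad \delta:=\frac\gamma L,\qquad y:=a-\delta=\frac1{L^2}\sum_it_i,\qquad d:=\frac13-\delta .$$
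By (7) and the definition of $L$,
$$0<y\le\frac{4n}3,\qquad 0<d\le\frac{\beta_*}{25L}+\frac{10^{-4}}n\le\frac1{78}+10^{-4}<\frac3{232}. \tag{13}$$

Let $H:=\sum_iH_i$, $U:=\sum_iU_i$, and $w=w(x):=a+x/L$. Then $w(c)=y$ and
$$H'(x)=-xf_S(x),\qquad U=H-L^2wf_S,\qquad H(c)=L^2yf_S(c).$$
Define
$$g_-(w):=\int_0^1t^{a-1}e^{w(1-t)}dt\quad(w\in\mathbb R),\qquad g_+(w):=\int_1^\infty t^{a-1}e^{w(1-t)}dt\quad(w>0).$$
These functions satisfy $g_-'>0>g_+'$ and
$$wg_\mp'(w)+(a-w)g_\mp(w)=\pm1. \tag{14}$$
Consequently $\frac d{dx}\big[g_\mp(w)H\big]=\pm Lf_S+g_\mp'(w)U/L$. Integrating and using (8), we get
$$\begin{aligned}
L\,\mathsf P(S\le c)&=g_-(y)H(c)-\frac1L\int_{-\infty}^cg_-'(w)\,U\,dx,\\
L\,\mathsf P(S>c)&=g_+(y)H(c)+\frac1L\int_c^\infty g_+'(w)\,U\,dx\ \ge\ g_+(y)H(c).
\end{aligned}$$
Also, $g_-'(w)\ge e^{w-y}g_-'(y)$ for $w\le y$. Let $\varphi_a$ be the density of $X_a$, and put
$$A:=\frac1{L^3f_S(c)}\int_{-\infty}^ce^{(x-c)/L}\,U(x)\,dx .$$
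Then (4) and (8) imply
$$0\le g_-'(y)A\le y\big(g_-(y)-g_+(y)\big)=\frac{2\mathsf P(X_a\le y)-1}{\varphi_a(y)}. \tag{15}$$
We shall bound $A$ from above and from below.

By (15), $m(a)\le y=a-1/3+d$. Since $d<3/232$, Lemma 2 forces $a-1/3>4/3$. It then gives
$$y>\frac43,\qquad 0\le y-m(a)\le d-\frac1{58y}.$$
As $\varphi_a(x)\le e^{y-x}\varphi_a(y)$ for $x\le y$, the right side of (15) is at most $2e^d\big(d-\frac1{58y}\big)$. Further, $y>1$ and $te^{1-t}\le1$ imply $g_-(y)\le\int_0^1e^{1-t}dt=e-1$. So, by (14),
$$yg_-'(y)=1-\delta g_-(y)>0.42 .$$
Write $\xi:=y\beta_*/L$. Since $2e^d/0.42<5$, these estimates and (13) give
$$0\le A\le5\Big(yd-\frac1{58}\Big)\le5\Big(\frac\xi{25}+\frac43\cdot10^{-4}-\frac1{58}\Big)\le\frac{\xi-0.42}5. \tag{16}$$
In particular, $\xi\ge0.42$.

For the lower bound, let
$$\nu:=\frac1{Lf_S(c)}\int_{-\infty}^ce^{(x-c)/L}f_S(x)\,dx .$$
By (8) and the definition of $U_i$, for each $i$,
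$$0\le\frac1{Lf_S(c)}\int_{-\infty}^ce^{(x-c)/L}\,U_i(x)\,dx=t_i-b_i\nu .$$
Summing over $i$ gives $A=y-(y+\delta)\nu$. Choosing $i$ with $\beta_i=\beta_*$ and using (7), we get
$$\nu\le\frac{t_i}{t_i+L\beta_*}\le\frac{1+\beta_*}{1+\beta_*+L\beta_*}.$$
Now $0.42L^3\ge0.42(1+0.36\beta_*)>(1+\beta_*)/3$, so $\delta(1+\beta_*)<0.42L^2$. Hence
$$A\ge\frac{L^2\xi-\delta(1+\beta_*)}{1+\beta_*+L\beta_*}>\frac{L^2(\xi-0.42)}{1+\beta_*+L\beta_*}\ge\frac{\xi-0.42}2 .$$
This contradicts (16). So (4) is false, and part (I) follows once the two lemmas are proved.

### 2.4. Proofs of the lemmas

*Proof of Lemma 1.* For $T>0$, put $x:=T/(e^T-1)$. The law with density proportional to $e^{-u}$ on $(0,T)$ has mean, variance and third central moment
$$\kappa_1=1-x,\qquad \kappa_2=1-x(x+T),\qquad \kappa_3=2-x(x+T)(2x+T).$$
Let $Z_T$ have this law, standardized, and let $Z_0$ be uniform on $(-\sqrt3,\sqrt3)$. Let $-\mu_T$ be the left endpoint of the support of $Z_T$, and let $D_T:=1-\frac12\mathsf EZ_T^3$. For $T>0$,
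$$\mu_T=\frac{\kappa_1}{\kappa_2^{1/2}},\qquad D_T=1-\frac{\kappa_3}{2\kappa_2^{3/2}} .$$

Write $D:=1-\frac12\mathsf EZ^3$. Then
$$\mu\le\mu_T\quad\Longrightarrow\quad D\le D_T. \tag{17}$$
Indeed, within the support of $Z_T$, the density of $Z$ exceeds that of $Z_T$ on an interval, with endpoints $u_1\le u_2$; take $u_1=u_2$ in the support if this interval is empty. Let $u_3$ be the right endpoint of the support. The difference of the two densities, multiplied by $(u-u_1)(u-u_2)(u-u_3)$, is nonnegative almost everywhere. Integration gives $\mathsf EZ^3\ge\mathsf EZ_T^3$.

If $\mu\ge\sqrt3$, the lemma follows from $D\le2$, which holds by (3). Next, the formulas above give these values:

| $T$ | $0$ | $2$ | $3$ | $3.6$ | $4$ |
|---|---|---|---|---|---|
| $\mu_T\ge$ | 1.732 | 1.307 | 1.187 | 1.136 | 1.109 |
| $3.12(\mu_T-1)+0.08\ge$ | 2.363 | 1.037 | 0.663 | 0.504 | 0.420 |
| $D_T\le$ | 1 | 0.661 | 0.504 | 0.418 | 0.365 |

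Suppose that $\mu_{T'}\le\mu\le\mu_T$ for consecutive entries $T<T'$ of the table. Then, by (17),
$$D\le D_T\le3.12(\mu_{T'}-1)+0.08\le3.12(\mu-1)+0.08 .$$

There remains the case $1<\mu\le\mu_4$. As $\mu_T\to1$ when $T\to\infty$, we have $\mu=\mu_T$ for some $T\ge4$. By (17), it suffices to prove that
$$4.04\,\kappa_2^{3/2}\le3.12\,\kappa_1\kappa_2+\kappa_3/2\qquad(T\ge4).$$
Multiply this by $50\kappa_1$ and use $2\kappa_1\kappa_2^{1/2}\le\kappa_1^2+\kappa_2$. It is then enough to prove the nonnegativity of
$$55\kappa_1^2\kappa_2+25\kappa_1\kappa_3-101\kappa_2^2=4-xQ-x^2(76T^2-35T-202)-x^3(182T-60)-106x^4,$$
where $Q:=25T^2-147T+160$.

For $T\ge4$ we have $x<0.075$ and $Tx<0.2986$, so that $x(182T-60)+106x^2<55$. With $z:=1/x$ and $\eta:=T-4\ge0$, it therefore suffices to show that
$$z(4z-Q)\ge76T^2-35T-147=929+573\eta+76\eta^2. \tag{18}$$
All Taylor coefficients of $z=\int_0^1e^{Tt}dt$ at $T=4$ are positive, and the first four exceed $13.39$, $10.29$, $4.24$ and $1.21$. Since $Q=-28+53\eta+25\eta^2$,
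$$z\ge13+10\eta+4\eta^2+1.2\eta^3,\qquad 4z-Q\ge81-12\eta-8.2\eta^2+4.8\eta^3 .$$
The product of these two cubics is
$$1053+654\eta+97.4\eta^2+29.6\eta^3+0.8\eta^4+9.36\eta^5+5.76\eta^6 .$$
In particular, the second cubic is positive, and (18) follows. $\square$

*Proof of Lemma 2.* Berg and Pedersen [1] proved that $m(a)-a$ is decreasing on $(0,\infty)$. So we may assume that $v:=a-1/3\ge4/3$. Substituting $x=v(1+s)^3$ in the integrals of $\varphi_a(x)$, we find
$$\frac{\mathsf P(X_a>v)-\mathsf P(X_a\le v)}{\varphi_a(v)}=3v\int_{-1}^\infty\operatorname{sign}(s)\,e^{v[3\ln(1+s)-3s-3s^2-s^3]}\,ds. \tag{19}$$
On $(-1,1)$, the odd part of the bracket is $3(s^5/5+s^7/7+\cdots)$. Its even part is $-\chi(s^2)$, where
$$\chi(t):=3t-\tfrac32\ln(1-t).$$
Discard the integral over $s>1$, pair $s$ with $-s$, use $\sinh u\ge u$ for $u\ge0$, and put $t=s^2$. This shows that (19) is at least $I(v)/v$, where
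$$I(v):=\frac95v^3\int_0^1e^{-v\chi(t)}C(t)\,dt,\qquad C(t):=t^2\Big(1+\frac23t+\frac59t^2+\frac5{11}t^3\Big).$$

The power series
$$\chi(t)^2\chi'(t)=\Big(\frac92\Big)^3t^2\Big(1+\frac23t+\frac{25}{36}t^2+\frac{79}{108}t^3+\cdots\Big)$$
has positive coefficients from $t^2$ on. The ratios of the coefficients of $C$ to these form a nonincreasing sequence. By the rule of Biernacki and Krzyż [2], the quotient $r:=C/(\chi^2\chi')$ is then nonincreasing on $(0,1)$. Therefore
$$I(v)=\frac95\int_0^\infty u^2e^{-u}\,r\big(\chi^{-1}(u/v)\big)\,du$$
is nondecreasing in $v$.

For $j=2,3,4,5$, the elementary integrals $\int_0^1t^j(1-t)^2e^{-4t}dt$ exceed $0.00595$, $0.00217$, $0.00097$ and $0.00050$, respectively. Hence
$$I(v)\ge I(4/3)=\frac{64}{15}\int_0^1(1-t)^2e^{-4t}C(t)\,dt>0.0348>\frac1{29}.$$

So (19) exceeds $1/(29v)$, and in particular $m(a)>v$. Since $\varphi_a$ decreases on $[v,\infty)$, the left side of (19) is at most $2(m(a)-v)$. Thus $m(a)-v\ge1/(58v)$. $\square$

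Part (I) is now proved.

### 2.5. Proof of parts (II) and (III)

For standard exponential summands, $S$ is distributed as $X_n$ and $\sigma=1$. So part (II) follows from the expansion $m(n)=n-\frac13+\frac8{405n}+O(n^{-2})$; see [1, 4].

For part (III), let the $Y_i$ have density $2(1-x)$ on $(0,1)$. Then $\mathsf EY_i=1/3$ and $\sigma^2=1/18$. Take $c:=-1/12=-\sigma/\sqrt8<-\sigma/3$. For $x\in[0,1]$,
$$\mathsf P(S_1\le x)=2x-x^2,\qquad \mathsf P(S_2\le x)=2x^2-\tfrac43x^3+\tfrac16x^4 .$$
Evaluating these at $x=1/4$ and $x=7/12$, respectively, gives
$$\mathsf P(S_1-\mathsf ES_1>c)=0.5625<0.5648\ldots=\mathsf P(S_2-\mathsf ES_2>c).$$
By the central limit theorem, $\mathsf P(S_n-\mathsf ES_n>c)\to1/2$ as $n\to\infty$. The sequence is therefore non-monotonic, and Theorem 1 is proved. $\square$
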